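\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Annealed UCB: An Instance-Optimal Anytime Algorithm\\ for Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an upper confidence bound (UCB) procedure that names a best arm at every time and is told neither a budget nor a confidence level. Let $H$ be the sum of the inverse squared gaps and $\Ent$ the gap entropy. The expected time of the procedure's last mistake is $O(H(1+\Ent))$. On every Gaussian instance this is optimal up to a universal constant, even among procedures that know the means up to relabeling. The bound has neither the $\log\log(1/\Delta)$ term that is unavoidable with fixed confidence nor the $\log n$ factor of the standard fixed budget methods. We also determine the cost of serving all confidence levels $\delta=e^{-L}$ at once. For nondecreasing $\phi$, the benchmark $H(L+\Ent)$ can be matched within a factor $O(\phi(L))$, for all instances and all $L$, if and only if $\sum_j1/\phi(2^j)<\infty$. So without stopping the iterated logarithm of the gap disappears, and an iterated logarithm of $1/\delta$ takes its place.
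\end{abstract}

\section{Introduction}

We study the best arm problem in the \emph{anytime setting}. There are $n\ge2$ arms with unknown means in $[0,1]$. A pull returns the mean of the arm plus independent centered noise that is sub-Gaussian with scale parameter $1$. For the analysis we number the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_n$, and we write $\Delta_i=\mu_1-\mu_i$. After each pull $t$ the procedure names an arm $\widehat i_t$. Its \emph{settling time} is
\[
\tau=\inf\{t\ge1:\ \widehat i_s=1\text{ for all }s\ge t\}.
\]
The procedure does not have to recognize that it has settled. Since $\P(\widehat i_T\ne1)\le\P(\tau>T)$, a bound on $\tau$ is also a fixed budget guarantee for every budget. The setting goes back to \cite{BMS}, and quantiles of $\tau$ correspond to the unverifiable sample complexity of \cite{KSJ}. Jamieson, Malloy, Nowak and Bubeck \cite{lil} close their paper on lil'UCB by comparing procedures in this setting. In their experiments, procedures with similar stopping times differ widely in how early they have the right answer. Their theory does not explain this, because its lower bound concerns stopping. We ask how early the right answer can be had, and whether an iterated logarithm is still involved.

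For procedures that must stop and be correct with probability $1-\delta$, the sample complexity is by now well understood. Let $H=\sum_{i\ge2}\Delta_i^{-2}$ and $L=\log(1/\delta)$. Order $HL$ samples are necessary \cite{MT}, and order $HL+\sum_i\Delta_i^{-2}\log\log\Delta_i^{-2}$ are sufficient \cite{KKS,lil}. Say that arm $i$ is in \emph{class} $r\ge0$ if $2^{-r-1}<\Delta_i\le2^{-r}$. Let $H^{(r)}$ be the contribution of class $r$ to $H$, and put
\[
\Ent=\sum_r\frac{H^{(r)}}{H}\log\frac{H}{H^{(r)}},\qquad \cC(\mu,L)=H(L+\Ent).
\]
The gap entropy $\Ent$ was introduced by Chen and Li \cite{CL} and is at most of order $\log\log n$. After partial results in \cite{CLQ}, it was proved in \cite{AKL,YZZ} that $\cC(\mu,L)$ is the instance-wise complexity of the fixed confidence problem. Those papers also give one procedure that attains it up to an additive term of order $\Delta_2^{-2}\log\log\Delta_2^{-1}$. By Farrell's theorem \cite{Farrell} this term cannot be dropped. Hence no fixed confidence procedure is optimal on all instances.

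Less is known without stopping. UCB-E \cite{ABM} has to be given $H$. Successive rejects \cite{ABM} and sequential halving \cite{KKS} need only the budget. The guarantee for the latter is $O(H_2\log n\,(L+\log\log n))$ samples, where $H_2=\max_i i\Delta_i^{-2}$ is often of the same order as $H$. Anytime procedures are studied in \cite{JN,ZSSJ,KJH}, and \cite{FC2FB} converts fixed confidence procedures into fixed budget ones at the cost of logarithmic factors. Carpentier and Locatelli \cite{CarLoc} proved that a procedure that is not given $H$ must lose a factor $\log n$ in its error exponent. Their bound concerns very large budgets, and it leaves open what happens at moderate error probabilities.

We show that at moderate error probabilities nothing has to be lost. One procedure satisfies
\begin{equation}\label{eq:intro}
\P\Big(\tau> C H\big(L\min\{\log^2(eL),\log n\}+\Ent\big)\Big)\le e^{-L}
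\end{equation}
for every instance and every $L\ge1$, where $C$ is universal. In particular $\E\tau=O(H(1+\Ent))$, and we prove a matching lower bound on every Gaussian instance. The factor multiplying $L$ in \eqref{eq:intro} is one solution of a series test, which we show to be necessary and sufficient for each $n$. When $n$ is unrestricted, a factor $(\log\log(1/\delta))^{1+\eta}$ is attainable for every $\eta>0$ and a factor $\log\log(1/\delta)$ is not.

The reason for this new iterated logarithm is as follows. With a budget of $T$, error $e^{-L}$ is within reach on instances with $H\approx T/L$. A hard instance can be turned into one with $H\approx T/2^j$ by raising a single arm, and different values of $j$ involve different groups of arms. To be ready for each case, the procedure must spend a fraction of about $1/\phi(2^j)$ of its budget on group $j$, where $\phi(L)$ is the factor it is willing to lose at level $L$. These fractions add up to at most one, and $j$ is of order $\log\log(1/\delta)$.

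The procedure follows the same reasoning. It starts with a very high confidence level, as if the instance were easy, and lowers the level as the instance proves harder. The level also depends on how many arms have already reached a given precision, and this produces the gap entropy. Several ingredients come from earlier work. From \cite{lil} we take the idea of naming the arm that dominates the sampling, and the idea of controlling the suboptimal arms in aggregate. Dividing the error probability among gap classes according to their weight is due to \cite{CL,CLQ}. Confidence levels that depend on the counts of other arms appear in \cite{Lat}, and \cite{ABM} tunes UCB-E online as a heuristic. What is new is the decreasing schedule, its combination with the counters, and the resulting guarantees.

\section{Lower Bounds}

In this section the arms are Gaussian with variance $1$. The procedure may know the time $T$ at which it is judged, and $N_i$ is the number of pulls of arm $i$ up to that time. Throughout the paper $c$ and $C$ are positive universal constants. We first identify the benchmark.

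\begin{theorem}\label{th:oracle}
Fix an instance $\mu$ and a procedure, which may depend on $\mu$, $T$ and $L$.
\begin{itemize}
\item[(a)] If its error probability at time $T$, averaged over all relabelings of $\mu$, is at most $0.1$, then $T\ge cH(1+\Ent)$.
\item[(b)] If its error probability at time $T$ is at most $e^{-L}\le0.1$ on every instance with real means whose ordered gaps are at least those of $\mu$, then $T\ge c\,\cC(\mu,L)$.
\end{itemize}
\end{theorem}

The lower bounds of \cite{AKL,YZZ} are stated for procedures that are correct on every instance. Part (a) assumes correctness only on relabelings of one instance, so we prove it directly in Appendix~\ref{app:oracle}.

For part (b) and for the next theorem we use the standard change of measure \cite[Lemma 1]{KCG}. If $\P'$ is obtained from $\P$ by shifting the mean of arm $b$ by $d$, then $\E[N_b]\,d^2/2\ge\mathrm{kl}(\P(E),\P'(E))$ for every event $E$ determined by time $T$, where $\mathrm{kl}$ is the binary relative entropy. The function $\mathrm{kl}(1/2,1-e^{-L})$ exceeds $1/30$ at $L=1$ and has derivative above $1/5$ for $L\ge1$. Hence for $L\ge1$,
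\begin{equation}\label{eq:com}
\P(\widehat i_T=b)\le\tfrac12\ \text{ and }\ \P'(\widehat i_T=b)\ge1-e^{-L}
\quad\Longrightarrow\quad \E[N_b]\ge\frac{L}{15d^2}.
\end{equation}
Raising a suboptimal arm $b$ by $2\Delta_b$ makes it the best arm and does not decrease any ordered gap. Summing \eqref{eq:com} over $b$ gives $T\ge HL/60$. Together with (a) this proves (b).

Next we consider all confidence levels at once. For a nondecreasing $\phi:[1,\infty)\to[1,\infty)$ define
\[
J=\lfloor\log_2n\rfloor,\qquad \Sigma_n(\phi)=\sum_{j=0}^{J-1}\frac1{\phi(2^j)} .
\]

\begin{theorem}\label{th:series}
Suppose that for all $T$, all $L\ge1$ and all $n$-armed instances with $T\ge\phi(L)\,\cC(\mu,L)$, a procedure errs at time $T$ with probability at most $e^{-L}$. Then $\Sigma_n(\phi)\le480$.
\end{theorem}

\begin{proof}
We raise one arm at a time as in \cite{CarLoc}, with a different confidence level for each group of arms. We may assume that the procedure first relabels the arms uniformly at random.

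Split the arms into groups $0,\dots,J-1$ of sizes $2,2,4,\dots,2^{J-1}$, and add any remaining arms to the last group. The sizes $n_j$ are nondecreasing and satisfy $n_j\ge2$ and $n_0+\dots+n_j\le2n_j$. Put
\[
h_j=\frac{T}{8\cdot2^j\phi(2^j)},\qquad \eps_j=\sqrt{n_j/h_j},
\]
with $T$ so large that every $\eps_j\le1/2$. Then $h_{j+1}\le h_j/2$ and $\eps_j$ increases with $j$. Under $\P$, the arms of group $j$ have mean $1/2-\eps_j$. By symmetry each arm is named with probability at most $1/2$.

Raise an arm $b$ of group $j$ to $1/2+\eps_j$. The other arms of groups $0,\dots,j$ now have gaps in $(\eps_j,2\eps_j]$. They lie in at most two classes and contribute at most $2h_j$ to $H$. Group $j+d$ lies in one class and contributes at most $2^{-d}h_j$. So $H\le3h_j$. Splitting a class into pieces can only increase the entropy. Gibbs' inequality, with weight $1/4$ on each of the first two pieces and $2^{-d-1}$ on group $j+d$, gives
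\[
H\,\Ent\le2h_j\log4+h_j\sum_{d\ge1}2^{-d}(d+1)\log2<5h_j .
\]
The new instance $\mu'$ therefore satisfies $\phi(2^j)\,\cC(\mu',2^j)\le T$, and \eqref{eq:com} gives $\E[N_b]\ge2^j/(60\eps_j^2)$. Under $\P$, group $j$ thus receives at least $2^jh_j/60=T/(480\phi(2^j))$ pulls in expectation. Summing over $j$ finishes the proof.
\end{proof}

For constant $\phi$ this recovers the factor $\log n$ of \cite{CarLoc}.

Our last lower bound shows that changing the confidence bound of lil'UCB would not be enough. An \emph{index policy} always pulls the arm with the largest index, where the index is a function of that arm's own samples. The function is the same for all arms and may depend on $n$ and $T$. Ties are broken by a uniformly random order drawn at the start, and the arm that is named may depend on all the data. The sampling rules of lil'UCB and UCB-E are of this kind.

\begin{theorem}\label{th:index}
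Let $K\ge1$. Suppose that for every $T$ some index policy errs at time $T$ with probability at most $0.01$ on all $n$-armed instances with $T\ge KH(1+\Ent)$. Then $K\ge c\log\log n$.
\end{theorem}

The proof is in Appendix~\ref{app:index}.

\section{Procedure}

The basic unit is a \emph{run} with budget $T$, shown in Figure~\ref{fig:alg}. Each arm has a level $k_i$, and an arm at level $k$ has been estimated to precision $2^{-k}$. At each step the arm with the largest upper confidence bound moves up one level. The counter $m_k$ records how many arms have reached level $k$, and $W=\sum_km_k4^k$ measures how hard the instance has turned out to be so far. A \emph{schedule} is a function $\lambda:(0,\infty)\to(0,\infty)$, integrable near $0$, such that
\[
\lambda(w)\text{ is nonincreasing and }w\lambda(w)\text{ is nondecreasing.}
\]

\begin{figure}[ht]
\centering
\fbox{\parbox{5.6in}{\small
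\underline{\textbf{Annealed UCB}}\\[4pt]
\textbf{input}: budget $T$, schedule $\lambda$\\
\textbf{initialize}: $k_i=-1$ and $U_i=+\infty$ for all $i$; $m_k=0$ for all $k\ge0$; $W=0$\\
\textbf{repeat}
\begin{enumerate}
\item Choose an arm $i$ with the largest $U_i$ and let $k=k_i+1$.\\ Set $m_k\leftarrow m_k+1$ and $W\leftarrow W+4^k$.
\item If $W>T$, exit the loop. Otherwise let
\[
\ell=\lambda(W)+\log\frac{eT}{m_k4^k},\qquad s=\lceil8\cdot4^k\ell\rceil .
\]
If fewer than $s$ pulls of the budget remain, exit the loop.
\item Draw a batch of $s$ fresh samples from arm $i$.\\ Set $U_i\leftarrow(\text{mean of the batch})+2^{-k}$ and $k_i\leftarrow k$.
\end{enumerate}
\textbf{output} an arm with the largest $k_i$
}}
\caption{One run of annealed UCB.}\label{fig:alg}
\end{figure}

\begin{proposition}\label{prop:run}
There is a universal constant $C_0$ with the following property. Let $W_0=500H$. If
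\begin{equation}\label{eq:budget}
T\ge C_0\Big(\int_0^{W_0}\lambda(w)\,dw+H(1+\Ent)\Big),
\end{equation}
then the run outputs the best arm with probability at least $1-e^{-\lambda(W_0)}$. This remains true for arbitrary real means if $H$ and $\Ent$ are computed from any numbers $0<\Delta_i\le\min\{1,\mu_1-\mu_i\}$.
\end{proposition}

The anytime procedure works in epochs with $T=1,2,4,\dots$, each using fresh samples. An epoch has three parts.
\begin{enumerate}
\item Run annealed UCB with budget $T$ and a schedule $\lambda_T$.
\item Run successive rejects \cite{ABM} with budget $T$. That is, for $r=n,\dots,2$, bring each of the $r$ remaining arms to $t_r=\lfloor T/(r(1+\log n))\rfloor$ samples and drop one with the lowest empirical mean. If $t_n=0$, return any arm.
\item Sample each of the two resulting candidates $T$ times. Name the one with the larger empirical mean until the next epoch is complete.
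\end{enumerate}
Before the first epoch ends, any arm may be named. Given a nondecreasing $\phi:[1,\infty)\to[1,\infty)$, we use the schedule
\begin{equation}\label{eq:schedule}
\lambda_T(w)=\sqrt{T/w}+2\max_{0\le j<J}\min\Big\{2^j,\frac{a_jT}{w}\Big\},
\qquad a_j=\frac1{8C_0\Sigma_n(\phi)\,\phi(2^j)} .
\end{equation}
We can now state the main theorem.

\begin{theorem}\label{th:main}
There is a universal constant $C$ such that the following hold.
\begin{itemize}
\item[(a)] With the schedule \eqref{eq:schedule}, for every instance and every $L\ge1$,
\[
\P\Big(\tau>CH\big(\Sigma_n(\phi)\,\phi(L)\,L+\Ent\big)\Big)\le e^{-L}.
\]
\item[(b)] If one value $L\ge1$ is given and $\lambda_T(w)=\sqrt{T/w}+L$, then for every instance
\[
\P\big(\tau>C\,\cC(\mu,L)\big)\le e^{-L}.
\]
\end{itemize}
\end{theorem}

Part (b) matches Theorem~\ref{th:oracle}(b). Since $\Sigma_n(\phi)\phi(L)\ge1$, part (a) is within a factor $C\Sigma_n(\phi)\phi(L)$ of $\cC(\mu,L)$. Theorem~\ref{th:series}, applied to multiples of $\phi$, shows that $\Sigma_n(\phi)$ is the best possible multiplier up to a universal constant, for every $n$ and every $\phi$. The choice $\phi(L)=\min\{\log^2(eL),\log_2n\}$ has $\Sigma_n(\phi)<4$ and gives \eqref{eq:intro}.

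\begin{corollary}\label{cor:opt}
With this choice of $\phi$, every instance satisfies $\E\tau\le CH(1+\Ent)$. Conversely, on every Gaussian instance and for every procedure, the average of $\E\tau$ over relabelings is at least $cH(1+\Ent)$.
\end{corollary}

\begin{proof}
Integrating \eqref{eq:intro} gives the upper bound. If the average of $\E\tau$ is $t$, then $t\ge1$, and by Markov's inequality the average error probability at time $\lceil10t\rceil$ is at most $0.1$. Now apply Theorem~\ref{th:oracle}(a).
\end{proof}

\section{Proof of Theorem \ref{th:main}}

We first prove Proposition~\ref{prop:run} through three lemmas. The first bounds the samples spent in batches that overestimate a suboptimal arm. The second shows that the best arm leads once $W\ge W_0$. The third shows that the budget suffices to get that far.

Write $\lambda_0=\lambda(W_0)$ and $\Delta=\min_{i\ge2}\Delta_i$. The only fact about the means that we use is $\mu_i\le\mu_1-\Delta_i$. A \emph{step} is one pass through the loop, including the last pass, in which no batch is drawn. The values of $m_k$ and $W$ at a step are those after line 1. Let $w_i$ be the part of $W$ contributed by arm $i$. The size of a batch is determined before the batch is drawn. Since $m_k4^k\le W\le T$, every batch has $\ell\ge\lambda(W)+1$.

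For an arm $i$ of class $r$ put $\kappa_i=r+3$, so that
\begin{equation}\label{eq:kappa}
16<4^{\kappa_i}\Delta_i^2\le64 .
\end{equation}
Call a batch of arm $i\ge2$ \emph{high} if its level is at least $\kappa_i$ and its mean is at least $\mu_i+\Delta_i/4$. Call a batch of arm $1$ \emph{low} if it results in $U_1<\mu_1-\Delta/2$. A batch of arm $i\ge2$ at level $k\ge\kappa_i$ that is not high results in $U_i<\mu_i+\Delta_i/2\le\mu_1-\Delta/2$. This gives the following rule.
\begin{quote}
$(*)$ As long as no low batch has been drawn, an arm $i\ge2$ at level $k\ge\kappa_i$ can be chosen only if its batch at level $k$ was high.
\end{quote}

\begin{lemma}\label{lem:high}
Let $S$ be the total number of samples in high batches during the run. Then
\[
\P\big(S>64H(\lambda_0+1)\big)\le1.14\,e^{-\lambda_0-1}.
\]
\end{lemma}

\begin{proof}
Let $S_i$ be the contribution of arm $i$ to $S$. Consider its batch at level $\kappa_i+d$, of size $s$. Given the past, the batch is high with probability at most $\exp(-s\Delta_i^2/32)$. Also $s\Delta_i^2/64\ge2\cdot4^d$, by \eqref{eq:kappa} and $\ell\ge1$. The conditional expectation of $\exp(\mathbf 1\{\text{high}\}\,s\Delta_i^2/64)$ is therefore at most $1+\exp(-2\cdot4^d)$. Conditioning successively gives
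\[
\E\exp(\Delta_i^2S_i/64)\le\prod_{d\ge0}\big(1+e^{-2\cdot4^d}\big)<1.14 .
\]
Now $S/H$ is the average of the variables $\Delta_i^2S_i$ with weights $\Delta_i^{-2}/H$. By convexity $\E\exp(S/(64H))<1.14$, and Markov's inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:lead}
With probability at least $1-e^{-\lambda_0}$ the following all hold: $S\le64H(\lambda_0+1)$; no batch is low; and $w_1\ge3W/4$ at every step with $W\ge W_0$.
\end{lemma}

\begin{proof}
Call a step \emph{regular} if $W<W_0$ or $w_1\ge3W/4$. Whether a step is regular is determined before its batch is drawn.

\medskip\noindent\textbf{Step 1.} Suppose that $S\le64H(\lambda_0+1)$. We show that every step not preceded by a low batch is regular. Take such a step with $W\ge W_0$. Let $X$ be the sum of $4^k$ over all earlier high batches, where $k$ is the level of the batch. By $(*)$ and \eqref{eq:kappa},
\[
W-w_1\le\sum_{i\ge2}\tfrac43\,4^{\kappa_i}+4X\le86H+4X .
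\]
By the two monotonicity properties of the schedule, every earlier batch had
\[
\ell\ge\lambda(W)+1\ge(\lambda_0+1)W_0/W .
\]
Thus $S\ge8X(\lambda_0+1)W_0/W$, which gives $X\le8HW/W_0$. It follows that $W-w_1\le118HW/W_0<W/4$.

\medskip\noindent\textbf{Step 2.} Consider a regular step at which arm $1$ draws a batch at level $k$. Given the past, the batch is low with probability at most
\[
\exp\Big(-\frac s2\big(2^{-k}+\Delta/2\big)^2\Big)\le\exp\big(-\ell\,(4+4^k\Delta^2)\big).
\]
If $W<W_0$, then $\lambda(W)\ge\lambda_0$. If $W\ge W_0$, then $4^k\ge3w_1/4\ge W/2$. Since $\Delta^2\ge1/H$, this gives $\lambda(W)4^k\Delta^2\ge\lambda(W)W/W_0\ge\lambda_0$. In both cases the conditional probability is at most
\[
e^{-\lambda_0}\,\frac{m_k4^k}{eT}.
\]
Arm $1$ draws at most one batch per level, and the counters never decrease. So on every sample path the numbers $m_k4^k$ at these steps sum to at most the value of $W$ at the last batch, which is at most $T$. The probability that some regular step has a low batch is therefore at most $e^{-\lambda_0-1}$.

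Outside this event and the event of Lemma~\ref{lem:high} there is no low batch, because by Step 1 the first one would occur at a regular step. Then all steps are regular. The two events together have probability at most $2.14\,e^{-\lambda_0-1}<e^{-\lambda_0}$.
\end{proof}

\begin{lemma}\label{lem:cost}
Assume \eqref{eq:budget} with $C_0\ge2500$ sufficiently large. On the event of Lemma~\ref{lem:lead}, the run draws a batch at some step with $W\ge W_0$.
\end{lemma}

\begin{proof}
Suppose not, and consider the last step, at which the loop exits. A step that chooses arm $i$ adds $3w_i+1$ to $W$, where $w_i$ is the value before the step. So at the last step $W\le4W_0+1\le5W_0\le T$. The loop must therefore have exited because the sizes $s$, summed over all steps including the last, exceed $T$. Call this sum $B$. We show that $B\le T$.

\medskip\noindent\textbf{Step 1.} Let $M_k$ be the value of $m_k4^k$ at the last step. Put $\Lambda=\int_0^{W_0}\lambda$ and $f(x)=x\log(e^2T/x)$, with $f(0)=0$. Each step has $s\le9\cdot4^k\ell$. Since $\lambda$ is nonincreasing, the terms $4^k\lambda(W)$ sum to at most $\int_0^{5W_0}\lambda\le5\Lambda$. Since $m!\ge(m/e)^m$, the terms $4^k\log(eT/(m_k4^k))$ at level $k$ sum to at most $f(M_k)$. Hence
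\begin{equation}\label{eq:B}
B\le45\Lambda+9\sum_kf(M_k).
\end{equation}

\medskip\noindent\textbf{Step 2.} On $[0,T]$ the function $f$ is increasing and concave, and so subadditive. It also satisfies $f(x)\ge2x$ there, which gives
\begin{equation}\label{eq:geo}
\sum_{d\ge0}f(4^{-d}x)=\tfrac43f(x)+\tfrac49x\log4\le2f(x).
\end{equation}
We split each $M_k$ into three parts and bound their contributions to $\sum_kf(M_k)$ separately.

The first part comes from arm $1$. By \eqref{eq:geo} it contributes at most $2f(5W_0)\le5000f(H)$.

The second part comes from arms $i\ge2$ at levels $k\le\kappa_i$. By \eqref{eq:kappa}, class $r$ adds at most $4^{-d}\cdot64H^{(r)}$ to $M_{r+3-d}$. By \eqref{eq:geo} this part contributes at most
\[
2\sum_rf(64H^{(r)})\le128\sum_rf(H^{(r)})=128\big(f(H)+H\,\Ent\big).
\]

The third part comes from arms $i\ge2$ at levels above $\kappa_i$. Let $X_k\le M_k$ be $4^k$ times the number of high batches at level $k$. By $(*)$ the third part of $M_{k+1}$ is at most $4X_k$, so this part contributes at most $4\sum_kf(X_k)$. Now
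\[
f(X_k)=X_k\log\frac{eT}{M_k}+X_k\log\frac{eM_k}{X_k}\le X_k\log\frac{eT}{M_k}+M_k .
\]
Every batch at level $k$ has size at least $8\cdot4^k\log(eT/M_k)$. Therefore $\sum_kf(X_k)\le S/8+5W_0$. Finally $\Lambda\ge W_0\lambda_0$, so $S\le\Lambda+64H$.

\medskip\noindent\textbf{Step 3.} Substituting into \eqref{eq:B} gives
\[
B\le C_1\big(\Lambda+H\,\Ent+H\log(e^2T/H)\big)
\]
for a universal $C_1$ that does not depend on $C_0$. By \eqref{eq:budget} the right side is at most $C_1T(1+\log(e^2C_0))/C_0$. This is at most $T$ when $C_0$ is large, a contradiction.
\end{proof}

On the event of Lemma~\ref{lem:lead}, the last batch of the run is thus drawn at a step with $W\ge W_0$. At that step $w_1\ge3W/4$, so arm $1$ has a higher level than every other arm. This proves Proposition~\ref{prop:run}.

\medskip
We turn to part (a) of the theorem. Fix $L\ge1$ and let $T_0=C_2H(\Sigma_n(\phi)\phi(L)L+\Ent)$, where $C_2$ is a large universal constant. Then $T_0\ge C_2H(L+\Ent)$. For an epoch with $T\ge T_0$ put
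\[
p_T=\exp\big(-L-3\sqrt{T/T_0}\big).
\]
We claim that arm $1$ is one of the two candidates with probability at least $1-p_T$.

Suppose first that $2^j\le L<2^{j+1}$ for some $j<J$. Define $v_q=a_qT2^{-q}$ for $0\le q<J$, and $v_J=0$. Since $a_q$ is nonincreasing, the maximum in \eqref{eq:schedule} is at most $2^{q+1}$ on $(v_{q+1},v_q]$. The second term of $\lambda_T$ therefore has integral over $(0,v_0]$ at most
\[
2\sum_{q<J}2^{q+1}v_q=4T\sum_{q<J}a_q=\frac{T}{2C_0}.
\]
For $C_2\ge4000C_0$ we have $W_0\le v_j\le v_0$. Hence
\[
\int_0^{W_0}\lambda_T\le\frac T{2C_0}+2\sqrt{TW_0},\qquad
\lambda_T(W_0)\ge2^{j+1}+\sqrt{T/W_0}\ge L+3\sqrt{T/T_0}.
\]
For large $C_2$ the first inequality implies \eqref{eq:budget}, and the claim follows from Proposition~\ref{prop:run}.

Suppose next that $L\ge2^J$. Then $n<2L\le e^L$ and $\Sigma_n(\phi)\phi(L)\ge J\ge(1+\log n)/3$. In particular $T\ge n(1+\log n)$, so $t_r\ge T/(2r(1+\log n))$. We repeat the argument of \cite{ABM}. If successive rejects drops arm $1$ when $r$ arms remain, then after $t_r$ samples some arm $i\ge r$ has an empirical mean at least that of arm $1$. Since $r\Delta_r^{-2}\le2H$, the failure probability is at most
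\[
\sum_{r=2}^nn\,e^{-t_r\Delta_r^2/4}\le n^2\exp\Big(-\frac{T}{16H(1+\log n)}\Big)
\le\exp\Big(2L-\frac{C_2}{48}\,L\,\frac T{T_0}\Big)\le p_T .
\]
This proves the claim.

If arm $1$ is a candidate, it loses the final comparison with probability at most $e^{-T\Delta_2^2/4}\le e^{-T/(4H)}\le p_T$. So the probability that some epoch with $T\ge T_0$ names a wrong arm is at most
\[
2e^{-L}\sum_{m\ge0}\exp(-3\cdot2^{m/2})<e^{-L}.
\]
Successive rejects uses $t_2+\sum_{r\ge2}t_r\le T$ pulls, so an epoch uses at most $4T$. The first epoch with $T\ge T_0$ thus ends by time $16T_0$. This proves (a).

For (b), take $T_0=C_2\,\cC(\mu,L)$. Now $\int_0^{W_0}\lambda_T=W_0L+2\sqrt{TW_0}$, so \eqref{eq:budget} holds for $T\ge T_0$ when $C_2$ is large. Proposition~\ref{prop:run} gives the claim directly, and the rest of the argument is the same. \qed

\section{Implementation and Examples}

A step of annealed UCB changes one upper confidence bound and two counters. The other bounds are not recomputed, so a priority queue performs each step in $O(\log n)$ time apart from the sampling. Successive rejects is used in the proof only for $L>n/2$. If $\sum_j1/\phi(2^j)<\infty$, one can take $J=\infty$ in \eqref{eq:schedule} and in $\Sigma_n(\phi)$, and omit parts 2 and 3 of each epoch. The constants were chosen to keep the proof short. We have run no simulations and make no claim about practical performance.

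Table~\ref{tab} compares guarantees at a fixed error probability on the problem families used in \cite{lil}. In the 1-sparse family all gaps equal $\Delta$, so $\Ent=0$. In the other family the gaps are $(i/n)^\alpha$, and we add the value $\alpha=0.5$ to the two considered in \cite{lil}. There $H^{(r)}$ is of order $n2^{r(2-1/\alpha)}$ over the range of occupied classes. So $\Ent=O(1)$ for fixed $\alpha\ne1/2$, and $\Ent$ is of order $\log\log n$ for $\alpha=1/2$.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
 & lil'UCB \cite{lil} & Sequential halving \cite{KKS} & Annealed UCB\\
 & (given $\delta$) & (given $T$) & (given neither)\\
\midrule
1-sparse & $n\Delta^{-2}\log\log\Delta^{-1}$ & $n\Delta^{-2}\log n\log\log n$ & $n\Delta^{-2}$\\
$\alpha=0.3$ & $n$ & $n\log n\log\log n$ & $n$\\
$\alpha=0.5$ & $n\log n\log\log n$ & $n\log n\log\log n$ & $n\log n\log\log n$\\
$\alpha=0.6$ & $n^{1.2}\log\log n$ & $n^{1.2}\log n\log\log n$ & $n^{1.2}$\\
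\bottomrule
\end{tabular}
\caption{Orders of the sample size guarantees for large $n$ and small $\Delta$. The entries for lil'UCB and sequential halving are the upper bounds in the cited papers, and lil'UCB also certifies its answer. By Theorem~\ref{th:oracle}(a), no entry of the last column can be improved.}\label{tab}
\end{table}

\begin{thebibliography}{99}\small
\bibitem{BMS} S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in multi-armed bandits problems. \emph{ALT}, 2009.
\bibitem{KSJ} J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. \emph{AISTATS}, 2020.
\bibitem{lil} K. Jamieson, M. Malloy, R. Nowak, and S. Bubeck. lil' UCB: An optimal exploration algorithm for multi-armed bandits. \emph{COLT}, 2014. arXiv:1312.7308.
\bibitem{MT} S. Mannor and J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. \emph{JMLR}, 5, 2004.
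\bibitem{KKS} Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. \emph{ICML}, 2013.
\bibitem{CL} L. Chen and J. Li. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. \emph{COLT}, 2016.
\bibitem{CLQ} L. Chen, J. Li, and M. Qiao. Towards instance optimal bounds for best arm identification. \emph{COLT}, 2017. arXiv:1608.06031.
\bibitem{AKL} P. M. Aronow, N. Kallus, and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
\bibitem{YZZ} J. Yao, J. Zhao, and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
\bibitem{Farrell} R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.}, 35, 1964.
\bibitem{ABM} J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. \emph{COLT}, 2010.
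\bibitem{JN} K.-S. Jun and R. Nowak. Anytime exploration for multi-armed bandits using confidence information. \emph{ICML}, 2016.
\bibitem{ZSSJ} Y. Zhao, C. Stephens, C. Szepesv\'ari, and K.-S. Jun. Revisiting simple regret: Fast rates for returning a good arm. \emph{ICML}, 2023.
\bibitem{KJH} J. Komiyama, K. Jang, and J. Honda. Rate-optimal design for anytime best arm identification. arXiv:2510.23199, 2025.
\bibitem{FC2FB} K. Balagopalan et al. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. Preprint, 2026.
\bibitem{CarLoc} A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. \emph{COLT}, 2016.
\bibitem{Lat} T. Lattimore. Refining the confidence level for optimistic bandit strategies. \emph{JMLR}, 19, 2018.
\bibitem{KCG} E. Kaufmann, O. Capp\'e, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.
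\bibitem{SJR} M. Simchowitz, K. Jamieson, and B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. \emph{COLT}, 2017.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{th:oracle}(a)}\label{app:oracle}

View the samples as an array in which entry $s$ of row $i$ is the result of pull $s$ of arm $i$. Let the procedure first relabel the arms uniformly at random. It then errs on $\mu$ with probability at most $0.1$. It is also \emph{symmetric}: permuting the rows of a fixed array permutes the law of its pulls and of its answer in the same way.

Suppose that $\Q$ is obtained from $\P$ by shifting the means of finitely many entries, and let $D$ be the sum of the squared shifts. The relative entropy is $D/2$, and $d\Q/d\P$ has second moment $e^D$ under $\P$. By the inequalities of Pinsker and Cauchy--Schwarz, every event $E$ satisfies
\begin{equation}\label{eq:shift}
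|\Q(E)-\P(E)|\le\sqrt D/2,\qquad \P(E)\ge e^{-D}\,\Q(E)^2 .
\end{equation}

\noindent\textbf{Step 1: Every suboptimal arm $b$ has $\P(N_b>\Delta_b^{-2}/16)\ge0.3$.}
This is a swapping argument in the manner of \cite{SJR}. Let $s=\lfloor\Delta_b^{-2}/16\rfloor$. For $a\in\{1,b\}$, let $F_a$ be the event that by time $T$ arm $a$ receives pull $s+1$, and is the first of the two arms to do so. Let $O_a$ be the event that neither arm receives pull $s+1$ by time $T$ and $\widehat i_T=a$. These events depend on rows $1$ and $b$ only through their first $s$ entries. Exchanging the means of those entries has $D\le1/8$. By symmetry and \eqref{eq:shift},
\[
\P(F_1\cup O_1)\le\P(F_b\cup O_b)+0.18\le\P(F_b)+0.28 .
\]
A correct answer implies $F_1\cup O_1\cup F_b$. So $0.9\le2\P(F_b)+0.28$, which gives the claim. Summing over $b$, we also get $T\ge H/54$.

\medskip\noindent\textbf{Step 2: Few classes can be cheap.}
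Let $x\ge1$, and let $A$ be a set of suboptimal arms from distinct classes, each with $\E[N_b]\le x\Delta_b^{-2}$. We show that $|A|\le e^{27x}$.

Let $m=\lceil400e^{20x}\rceil$. If $|A|\le m$ we are done. Otherwise let $A_0$ consist of the $m$ arms of $A$ with the smallest gaps. Fix $b\in A\setminus A_0$, and put
\[
t=\lfloor20x\Delta_b^{-2}\rfloor,\qquad I_b=(\Delta_b^{-2}/16,\ t].
\]
By Markov's inequality $\P(N_b>t)\le0.05$. For $i\in A_0$, let $\Q_i$ be the law under which the first $t$ entries of row $i$ have mean $\mu_b$ and all other entries are unchanged. Since $0<\mu_i-\mu_b<\Delta_b$, this shift has $D\le20x$.

The ratios $d\Q_i/d\P$ depend on different rows, so they are independent under $\P$. Their average has mean $1$ and variance at most $e^{20x}/m\le1/400$. Hence $\overline\Q=\frac1m\sum_{i\in A_0}\Q_i$ is within $1/40$ of $\P$ in total variation, and
\begin{equation}\label{eq:mix}
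\overline\Q(N_b>\Delta_b^{-2}/16)\ge0.275,\qquad\overline\Q(N_b>t)\le0.075 .
\end{equation}

Under $\Q_i$, the first $t$ entries of rows $i$ and $b$ have the same law. By symmetry the two arms are equally likely to be the first to receive pull $t+1$, so $\Q_i(\max\{N_i,N_b\}>t)\le2\Q_i(N_b>t)$. By symmetry again,
\begin{align*}
\Q_i(N_i\in I_b)&\ge\Q_i(N_i\in I_b,\ N_b\le t)=\Q_i(N_b\in I_b,\ N_i\le t)\\
&\ge\Q_i(N_b>\Delta_b^{-2}/16)-2\,\Q_i(N_b>t).
\end{align*}
By \eqref{eq:mix} the average of the last expression over $i\in A_0$ is at least $1/8$. Then \eqref{eq:shift} and convexity give
\begin{equation}\label{eq:mass}
\frac1m\sum_{i\in A_0}\P(N_i\in I_b)\ge\frac{e^{-20x}}{64}.
\end{equation}
The arms of $A$ lie in distinct classes, so any given number belongs to at most $2+\frac12\log_2(320x)\le7x$ of the intervals $I_b$. Summing \eqref{eq:mass} over $b\in A\setminus A_0$ gives $|A\setminus A_0|\le448xe^{20x}$. Hence $|A|\le(401+448x)e^{20x}\le e^{27x}$.

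\medskip\noindent\textbf{Step 3: The entropy bound.}
For each nonempty class take the minimum of $\Delta_b^2\,\E[N_b]$ over its arms. List these minima as $x_1\le x_2\le\cdots$, and let $p_1,p_2,\dots$ be the corresponding shares of $H$. Then $T\ge H\sum_jp_jx_j$. Step 2 gives $\log j\le27(1+x_j)$. Since $\sum_j1/(2j^2)<1$, Gibbs' inequality yields
\[
\Ent\le\sum_jp_j\log(2j^2)\le55+54\sum_jp_jx_j\le55+54\,T/H .
\]
Together with $T\ge H/54$, this proves $T\ge cH(1+\Ent)$. \qed

\section{Proof of Theorem \ref{th:index}}\label{app:index}

We may assume that $n\ge6$. We may also assume that the procedure is symmetric, since random relabeling does not change the sampling rule of an index policy. Take $T$ so large that $h=T/(7K)\ge n$. For $1\le j\le\lfloor\log_4(n-2)\rfloor$, define an instance $\P_j$ as follows. Arm $1$ has mean $1$ and arm $2$ has gap $h^{-1/2}$. There are $4^j$ arms with gap $\eps_j=2^jh^{-1/2}$, one of which is arm $3$. All other arms have mean $0$. Then $H\le3h$ and $\Ent\le\log3$, so the error probability at time $T$ is at most $0.01$.

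Let $s=\lfloor h/200\rfloor$, and let $G$ be the event that arm $1$ or arm $2$ receives pull $s+1$ by time $T$. Exchange the means of the first $s$ entries of rows $1$ and $2$, which has $D\le1/100$. By symmetry and \eqref{eq:shift},
\[
\P_j(G^c,\ \widehat i_T=1)\le\P_j(G^c,\ \widehat i_T=2)+0.05\le0.06 .
\]
Hence $\P_j(G)\ge0.93$.

Now run the same index policy forever on arms $1,2,3$ alone, with the same samples and the same order for ties. If necessary, extend the index arbitrarily beyond $T$ samples. Let $N$ be the number of pulls of arm $3$ before arm $1$ or arm $2$ receives pull $s+1$, with $N=\infty$ if this never happens. An index changes only when its own arm is pulled, so removing the other arms does not change the order of the pulls of these three. Thus $N\le N_3$ on $G$. By symmetry $\E_j[N_3]\le T4^{-j}=7K\eps_j^{-2}$, and Markov's inequality gives
\[
\P_j(N>140K\eps_j^{-2})\le0.07+0.05 .
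\]

Let $s_j=\lfloor\eps_j^{-2}/200\rfloor\le s$. If all three arms had mean $1$, arm $3$ would be the first of them to receive pull $s_j+1$ with probability $1/3$. This event depends only on the first $s_j$ entries of the three rows, and it implies $N>s_j$. By \eqref{eq:shift} its probability under $\P_j$ is at least $1/3-0.05$. With $I_j=(\eps_j^{-2}/200,\ 140K\eps_j^{-2}]$ we conclude that $\P_j(N\in I_j)\ge1/7$.

Rows $1$ and $2$ have the same law for every $j$. Let $\P_0$ give them this law and give arm $3$ mean $1$. The event $\{N\in I_j\}$ depends on row $3$ only through its first $\lfloor140K\eps_j^{-2}\rfloor$ entries, so \eqref{eq:shift} gives $\P_0(N\in I_j)\ge e^{-140K}/49$. Any given number lies in at most $1+\log_4(28000K)$ of the intervals $I_j$. Summing over $j$,
\[
\lfloor\log_4(n-2)\rfloor\le49\,e^{140K}\big(1+\log_4(28000K)\big).
\]
Since $K\ge1$, this implies $K\ge c\log\log n$. \qed

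\end{document}
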